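\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\begin{document}
\title{The sample complexity of finding the connected components of a high-dimensional Gaussian graphical model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to find the connected components of a Gaussian graphical model when observations may be far fewer than variables. Suppose that there are $p$ variables, that components have size at most $m$, and that every split of a component into two parts carries mutual information at least $\delta\le 1/4$. Nothing is assumed about sparsity, conditioning, or individual correlations. We show that, for all $p$, $m$ and $\delta$, the minimax sample size is of order
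\[
\frac{m\sqrt{\log(ep/m)}+\log(ep/m)}{\delta}+\frac{m\log(ep/m)}{\log(2+m\delta)}.
\]
The proof rests on a Gaussian counterpart of the fact that a graph has few near-minimum cuts. The optimal estimator takes exponential time, so we also give an agglomerative algorithm that succeeds with $O((m^2+m/\delta)\log p)$ observations. In contrast, the graphical lasso and the usual linkages can need order $m^2\log(p)/\delta$ observations on well-conditioned models, and no sample size suffices for them in general.
\end{abstract}

\section{Introduction}
Large graphical models are often fitted in two stages: the variables are first divided into independent groups, and a network is then estimated inside each group. This paper determines the statistical cost of the first stage.

Suppose that we observe independent copies of $X\sim N_p(0,\Sigma)$, and let $\Theta=\Sigma^{-1}$. The conditional independence graph joins $u$ and $v$ when $\Theta_{uv}\ne0$. Its connected components form a partition $\pi^*$, the finest one for which $\Sigma$ is block diagonal.

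Witten et al.\ (2011) and Mazumder and Hastie (2012) showed that the graphical lasso estimates $\pi^*$ by thresholding the sample covariance matrix. Tan, Witten and Shojaie (2013) recognized this as single linkage clustering, and their \emph{cluster graphical lasso} allows any clustering method in its place. They proved that single, average and complete linkage all recover $\pi^*$ if every covariance inside a component exceeds a multiple of $\sqrt{\log(p)/n}$ in absolute value, where $n$ is the sample size. That result does not separate the three linkages, and it leaves open how much a better clustering step could gain.

To answer this question we need a notion of signal strength that belongs to the components rather than to their edges. A component may be held together by many faint edges, or by one linear relation that no pair of variables reveals. What matters is that it should not be close to falling apart. For $2\le m\le p$ and $0<\delta\le1/4$, let $\cG(p,m,\delta)$ be the set of positive definite $\Sigma$ for which every $C\in\pi^*$ satisfies
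\begin{equation}\label{class}
|C|\le m,\qquad I(X_A;X_{C\setminus A})\ge\delta\quad\text{for all }\emptyset\ne A\subsetneq C .
\end{equation}
Here $I$ is mutual information. Thus the law of $X_C$ has Kullback--Leibler divergence at least $\delta$ from every law under which $C$ splits into two independent parts. Let $n^*(p,m,\delta)$ be the smallest sample size at which some estimator equals $\pi^*$ with probability at least $0.9$ for every $\Sigma\in\cG(p,m,\delta)$. We will show that
\begin{equation}\label{rate}
n^*(p,m,\delta)\asymp r(L):=\frac{m\sqrt L+L}{\delta}+\frac{mL}{\log(2+m\delta)},\qquad L=\log(ep/m).
\end{equation}
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

The rate (\ref{rate}) can be of smaller order than $mL$, the logarithm of the number of candidate components. At such sample sizes, some sets of $m$ independent variables appear far more dependent than a true component does. Our estimator therefore compares whole partitions. The analysis shows that the freedom a wrong partition gains by cutting true components is always outweighed by the evidence against those cuts.

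Section~\ref{cuts} relates Gaussian dependence to graph cuts. Section~\ref{methods} presents two clustering procedures, and Section~\ref{theory} gives their guarantees and the lower bounds. We close with a discussion in Section~\ref{disc}. Proofs are in the Appendix.

\section{Gaussian dependence and graph cuts}\label{cuts}
Let $A$ be a subset of a component $C$, and let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between $X_A$ and $X_{C\setminus A}$. Put
\[
\rho(A)=\rho_1,\qquad f(A)=\sum_i\frac{\rho_i^2}{1-\rho_i^2},
\]
with both equal to zero if $A=\emptyset$ or $A=C$. The mutual information equals $-\frac12\sum_i\log(1-\rho_i^2)$, so (\ref{class}) gives $f(A)\ge2\delta$ for all other $A$. The eigenvalues of $\Sigma_{AA}\Theta_{AA}$ are the numbers $1/(1-\rho_i^2)$, padded with ones. Hence
\begin{equation}\label{cutform}
f(A)=\tr(\Sigma_{AA}\Theta_{AA})-|A|=\sum_{u\in A,\,v\in C\setminus A}(-\Sigma_{uv}\Theta_{uv}).
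\end{equation}
So $f$ is the cut function of a weighted graph. Its Laplacian is $\Sigma\circ\Theta-I$, where $\circ$ is the entrywise product; Fiedler (1961) showed that this matrix is positive semidefinite.

A connected graph with $N$ nodes and nonnegative weights has at most $N^{2k}$ cuts within an integer factor $k$ of the minimum (Karger and Stein 1996), and Kleinberg (2000) studied small cuts through their Vapnik--Chervonenkis (VC) dimension. The weights in (\ref{cutform}) can be negative, so those results do not apply. A substitute holds for cuts that have no large canonical correlation. Call $A$ \emph{weak} if $\rho(A)\le1/12$, and \emph{strong} otherwise.

\begin{theorem}\label{vc}
Let $C$ be a component satisfying (\ref{class}), and let $k\ge0$. The family
\[
\cF_k(C)=\{A\subseteq C: A\text{ is weak and }f(A)\le k\delta\}
\]
has VC dimension $\lesssim 1+k^{3/2}$.
\end{theorem}

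\noindent The bound involves neither $|C|$ nor the condition number of $\Sigma$. Strong cuts are not covered, but they leave a trace in the eigenvalues of the sample covariance matrix. Our estimator has one statistic for each kind of cut.

\section{Two procedures for clustering the variables}\label{methods}
Both procedures use $3n$ observations, divided into three folds with sample covariance matrices $S^{(0)},S^{(1)},S^{(2)}$. For disjoint sets $A$ and $B$, define
\[
\hat q(A,B)=\tr\bigl\{(S^{(0)}_{AA})^{-1}S^{(1)}_{AB}(S^{(0)}_{BB})^{-1}S^{(2)}_{BA}\bigr\},\qquad \hat q(A,\emptyset)=0 .
\]
This is a split-sample version of Pillai's trace. It is symmetric in $A$ and $B$, and it is centered at zero when $X_A$ and $X_B$ are independent.

\subsection{A tournament of partitions}
Fix $L\ge\log(ep/m)$ and $\varepsilon=1/400$. For $t\ge0$, let
\[
\tau(t)=t+t^2/n,\qquad \psi(t)=m\sqrt{\tau(t)}+\tau(t).
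\]
Let $\cA$ be a partition of a set $D$ with $|D|\le m$. Let $\hat R=\Delta^{-1/2}S^{(0)}_{DD}\Delta^{-1/2}$, where $\Delta$ is block diagonal with blocks $S^{(0)}_{AA}$, $A\in\cA$. Define
\[
U(\cA)=\tr\bigl(\hat R^{-1}-(1+\varepsilon)I\bigr)_+,\qquad T(\cA)=\sum_{A\in\cA}\hat q(A,D\setminus A)_+,
\]
where $(\cdot)_+$ is the positive part of a number or of a symmetric matrix. We measure the evidence against independence of the parts of $\cA$ by
\begin{equation}\label{evidence}
\Phi(\cA)=n\log\{1+U(\cA)\}+\psi^{-1}\Bigl(\frac{nT(\cA)}{1+U(\cA)}\Bigr).
\end{equation}
Informally, the two transformations put both statistics on the scale of a negative log $p$-value. Write $\pi|_D$ for the partition of $D$ induced by $\pi$. Algorithm~\ref{tour} builds an estimator from pairwise comparisons, following an idea of Le Cam and Birg\'e (see Birg\'e 2006).

\begin{algorithm}[ht]
\caption{Tournament of partitions}\label{tour}
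\begin{enumerate}[1.]
\item Let $s(\cA)=\Phi(\cA)-a_1L(|\cA|-1)$, where $|\cA|$ is the number of parts.
\item For partitions $\pi,\pi'$ of the variables into blocks of size at most $m$, say that $\pi$ \emph{beats} $\pi'$ if
\[
\sum_{D\in\pi}s(\pi'|_D)>\sum_{D\in\pi'}s(\pi|_D).
\]
\item Return the partition that beats all others, if there is one.
\end{enumerate}
\end{algorithm}

\subsection{An agglomerative alternative}
Algorithm~\ref{agg} runs in polynomial time. Its first step is the canonical correlation clustering of B\"uhlmann et al.\ (2013), with a threshold that depends on the cluster sizes. Its second step pools many faint dependencies, and divides by $\sqrt{|A||B|}$ where average linkage would divide by $|A||B|$.

\begin{algorithm}[ht]
\caption{Two-stage linkage}\label{agg}
\begin{enumerate}[1.]
\item Start from singletons. While there are clusters $A,B$ whose largest canonical correlation in $S^{(0)}$ exceeds $a_2\sqrt{(|A|+|B|)\log(p)/n}$, merge such a pair. Call the resulting clusters \emph{groups}.
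\item For disjoint unions of groups, let $\hat w(A,B)=\sum\hat q(G,G')$, summed over groups $G\subseteq A$ and $G'\subseteq B$. Repeatedly merge the two clusters that maximize $\hat w(A,B)/\sqrt{|A||B|}$, as long as the maximum exceeds $a_3\log(p)/n$.
\end{enumerate}
\end{algorithm}

\subsection{Tuning parameters}
The numbers $a_1,a_2,a_3$ are absolute constants that are fixed in the proofs. Neither procedure uses $\delta$ or the number of components. Algorithm~\ref{tour} needs the bound $m$, whereas Algorithm~\ref{agg} does not.

\section{Sample complexity of recovering the components}\label{theory}
Earlier guarantees rest on more structure than (\ref{class}). Neykov et al.\ (2019) find the optimal signal strength for testing connectivity, given bounded degree, bounded spectrum and a minimum edge weight. Misra et al.\ (2020) recover the whole graph without a spectral condition, but assume sparsity and a minimum partial correlation. Bunea et al.\ (2020) give minimax rates for clusters generated by latent factors. Devijver and Gallopin (2018) select among the partitions obtained by thresholding, and bound the Hellinger risk of the fitted density. Closest in generality are Marrelec and Giron (2023), who infer $\pi^*$ for an arbitrary Gaussian vector by testing its bipartitions. A promise on all cuts, like (\ref{class}), also appears in the testing of quantum states (Jones and Montanaro 2024). These works do not determine $n^*(p,m,\delta)$.

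\subsection{The minimax sample size}
We now state the main result.

\begin{theorem}\label{main}
There are absolute constants $a_1,\kappa,c>0$ such that the following hold for all $2\le m\le p$ and $0<\delta\le1/4$.
\begin{enumerate}[(a)]
\item If $L\ge\log(ep/m)$ and $n\ge\kappa\, r(L)$, then for every $\Sigma\in\cG(p,m,\delta)$, Algorithm~\ref{tour} returns $\pi^*$ with probability at least $1-e^{-3L}$.
\item $n^*(p,m,\delta)\ge c\,r(\log(ep/m))$.
\end{enumerate}
In particular, (\ref{rate}) holds.
\end{theorem}

\begin{remark}
Each term of (\ref{rate}) has its own cause. Finding one correlated pair costs $L/\delta$. Finding a diffuse link between two groups of size $m/2$, among about $p/m$ such pairs of groups, costs $m\sqrt L/\delta$. Finding $m$ variables tied by a single noisy linear relation costs $mL/\log(2+m\delta)$. Each term can dominate. For fixed $\delta$, the rate is $\log p$ when $m$ is bounded, $m\log(p)/\log m$ when $m\asymp\log p$, and $m\sqrt{\log p}$ when $m=p^\gamma$ with $0<\gamma<1$ fixed.
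\end{remark}

\begin{remark}
Edges in $\cG(p,m,\delta)$ can be arbitrarily faint when $m\ge3$, so the components can be recovered although the graph cannot. On smaller classes in which individual covariances are large, entrywise methods can beat (\ref{rate}); Theorem~\ref{main} does not replace those results.
\end{remark}

\subsection{Hierarchical clustering}
\begin{theorem}\label{poly}
There are absolute constants $a_2,a_3,\kappa$ such that, if $n\ge\kappa(m^2+m/\delta)\log p$, then for every $\Sigma\in\cG(p,m,\delta)$, Algorithm~\ref{agg} returns $\pi^*$ with probability at least $1-p^{-4}$.
\end{theorem}

For comparison, call a linkage \emph{standard} if the similarity of two clusters lies between the smallest and the largest absolute sample correlation across them. This covers single, average and complete linkage, and hence the graphical lasso on standardized variables. Say that it \emph{succeeds} if $\pi^*$ appears at any level of its dendrogram.

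\begin{prop}\label{standard}
Apply a standard linkage to $n\ge2$ observations.
\begin{enumerate}[(a)]
\item If $m\ge3$ and $p\ge5$, then for every $n$ the infimum over $\cG(p,m,\delta)$ of its success probability is at most $1/2$.
\item Let $p\to\infty$, $m\le p^\gamma$ for a fixed $\gamma<1$, and $\log p\ll n\ll m^2\log(p)/\delta$. There are $\Sigma\in\cG(p,m,\delta)$, with eigenvalues in $[1/24,12]$, for which its success probability tends to zero.
\end{enumerate}
\end{prop}

\section{Discussion}\label{disc}
We have determined, up to absolute constants, the sample size required by the clustering step of the cluster graphical lasso. Its authors' proposal to treat that step separately can yield a large gain. For $m=p^\gamma$, the optimal procedure saves a factor of order at least $m\sqrt{\log p}$ over the graphical lasso, even on well-conditioned models. In the worst case, however, changing from one standard linkage to another does not deliver this gain.

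We have not determined the best rate attainable in polynomial time. The models behind the last term of (\ref{rate}) are instances of sparse principal component analysis with a negative spike. Kelner et al.\ (2024) give evidence that efficient algorithms need roughly $m^2$ observations for such problems when $p$ is large. If that is so, then Theorem~\ref{poly} is optimal up to logarithmic factors in that regime, and (\ref{rate}) cannot always be attained efficiently. Unbounded $\delta$, adaptation to $m$, and approximately block diagonal models also remain to be studied.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{vc}}
We may assume that $C$ contains all the variables. Let $\Lambda=\Sigma\circ\Theta-I$, and for $x\in\mathbb R^C$ let $P_x=\Sigma^{1/2}\operatorname{diag}(x)\Sigma^{-1/2}$. Then
\begin{equation}\label{skew}
x^T\Lambda x=\|P_x\|_F^2-\tr(P_x^2)=\tfrac12\|P_x-P_x^T\|_F^2 .
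\end{equation}
Also $\Lambda\mathbf 1=0$, and $\mathbf 1_A^T\Lambda\mathbf 1_A=f(A)$ by (\ref{cutform}). So if $A\in\cF_k(C)$ and $x=\mathbf 1-2\cdot\mathbf 1_A$, then
\[
\|P_x-P_x^T\|_F^2\le8k\delta,\qquad
\|P_x\|^2=\max_{v\ne0}\frac{(x\circ v)^T\Sigma(x\circ v)}{v^T\Sigma v}\le\frac{1+\rho(A)}{1-\rho(A)}\le\frac{13}{11}<2^{1/4}.
\]

Suppose that $\cF_k(C)$ shatters $d\ge2$ points, and let $t=\lceil\log_2d\rceil$. Choose $t$ members of the family that give these points distinct membership patterns, and let $x_1,\dots,x_t$ be their sign vectors. They divide $C$ into at least $d$ nonempty atoms. Let $y$ be the entrywise product of a uniformly random subset of $x_1,\dots,x_t$. Then $\mathrm E\,y_uy_v$ is one if $u$ and $v$ lie in the same atom, and zero otherwise. Hence
\[
\mathrm E\,y^T\Lambda y=\sum_{\text{atoms }G}f(G)\ge2d\delta .
\]
On the other hand, $P_y$ is a product of at most $t$ of the matrices $P_{x_i}$. These commute, so $P_y^T$ is the product of their transposes in the same order. Replacing one factor at a time gives
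\[
\|P_y-P_y^T\|_F\le t\,2^{(t-1)/8}\sqrt{8k\delta}.
\]
By (\ref{skew}), $y^T\Lambda y\le4k\delta t^2d^{1/4}$. Therefore $d^{3/4}\le2kt^2\lesssim kd^{1/12}$, and $d\lesssim k^{3/2}$. \qed

\subsection*{Proof of Theorem \ref{main}(a)}
We take $\kappa$ sufficiently large; no hidden constant depends on it. Note that $L\ge1$, $\log p\le m+L\le n\delta/\kappa$, and
\begin{equation}\label{scale}
\sqrt u\,\psi(t)\le\psi(ut)\le u^2\psi(t)\qquad(u\ge1).
\end{equation}
For a nonempty subset $A$ of a component, define the costs
\[
g(A)=|A|\log\frac{em}{|A|},\qquad
h(A)=\begin{cases}\min\{g(A),\,L(f(A)/\delta)^{3/2}\}&\text{if $A$ is weak,}\\ g(A)&\text{if $A$ is strong.}\end{cases}
\]
A whole component has $h=0$. The \emph{pieces} of a set $B$ are its nonempty intersections with the components. Put
\[
H(B)=\sum_{\text{pieces $A$ of }B}\{L+h(A)\},\qquad \cB_H=\{B:|B|\le m,\ H(B)\le H\}.
\]
We first present three lemmas.

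\begin{lem}\label{entropy}
Let $H\ge L$ and $0<\theta\le1$. Then $\log|\cB_H|\lesssim H+m$, and $\cB_H$ can be covered by $\exp\{O(H\log(e/\theta))\}$ Hamming balls of radius $\theta m$.
\end{lem}
\begin{proof}
For $v\le p$ we have $v\log(ep/v)\le vL+m$. So for any $v$, the number of sets of at most $v$ variables is at most $e^{vL+m}$. By Sauer's lemma, this also bounds the size of a family of VC dimension $v$. Such a family can be covered by $e(v+1)(2e/\beta)^v$ balls of radius $\beta p$, for $0<\beta\le1$ (Haussler 1995).

Each $B\in\cB_H$ has at most $J=\lfloor H/L\rfloor$ pieces. We specify $B$ in four steps.
\begin{enumerate}[(i)]
\item Choose the components that $B$ meets. There are at most $e^{H+m}$ choices.
\item For each piece $A$, record $\lceil h(A)\rceil$ and whether $h(A)=g(A)$. The integers sum to at most $H$, so there are $e^{O(H)}$ choices.
\item Choose the pieces with $h=g$. A component has at most $e^{u}$ subsets with $g\le u$, so there are at most $e^H$ choices.
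\item Choose the other pieces. Each lies in a family $\cF_k(C)$ with $k^{3/2}=\lceil h(A)\rceil/L$. The components are disjoint, so by Theorem~\ref{vc} the union of these pieces ranges over a family of VC dimension $\lesssim J+H/L\lesssim H/L$. There are $e^{O(H)+m}$ choices.
\end{enumerate}
This proves the first claim.

For the second, delete the pieces of $B$ that lie in components of size at most $\theta m/(2J)$. This removes at most $\theta m/2$ points. At most $2Jp/(\theta m)$ components are larger, so step (i) now has at most $\{2ep/(\theta m)\}^J$ choices. In step (iv), use Haussler's cover with $\beta=\theta m/(2p)$. Both counts are $\exp\{O(H\log(e/\theta))\}$.
\end{proof}

For a linear map $\cT$ on matrices, let $\|\cT\|$ and $\|\cT\|_F$ be its operator and Hilbert--Schmidt norms with respect to the trace inner product.

\begin{lem}\label{wishart}
Let $W=Z^TZ/n$, where $Z$ is an $n\times d$ standard Gaussian matrix and $d\le n$. Let $W'$ be an independent copy. For a fixed matrix $M$, a fixed map $\cT$ and $t\ge1$, each of the following holds with probability at least $1-5e^{-t}$:
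\begin{align}
\|W-I\|&\lesssim\sqrt{\tau(d+t)/n},\label{w1}\\
|\langle M,W-I\rangle|&\lesssim\|M\|_F\sqrt{\tau(t)/n},\label{w2}\\
n|\langle W'-I,\cT(W-I)\rangle|&\lesssim\|\cT\|_F\sqrt{\tau(t)}+\|\cT\|\tau(t).\label{w3}
\end{align}
Moreover, there is an absolute $c>0$ such that, if $d\le cn$, then
\begin{equation}\label{w4}
P\bigl\{\tr\bigl(W^{-1}-(1+\varepsilon/2)I\bigr)_+>u\bigr\}\le(2+u)^{-cn}\qquad(u\ge0).
\end{equation}
\end{lem}
\begin{proof}
Each extreme singular value of $Z$ passes beyond $\sqrt n\pm(\sqrt d+x)$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001). This gives (\ref{w1}). Inequality (\ref{w2}) is Bernstein's inequality for weighted $\chi^2$ variables.

For (\ref{w3}), let $F(Z)=\|\cT(W-I)\|_F$. The covariance operator of $W$ has norm $2/n$, so $\mathrm EF^2\le2\|\cT\|_F^2/n$. The set $\{\|Z\|\le2\sqrt n+2\sqrt t\}$ has probability at least $1-e^{-2t}$, and on it $F$ has Lipschitz constant at most $4\|\cT\|(\sqrt n+\sqrt t)/n$. Extend $F$ from this set with the same constant. By Markov's inequality, the extension has median $\lesssim\|\cT\|_F/\sqrt n$. Gaussian concentration now gives
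\[
F\lesssim\|\cT\|_F/\sqrt n+\|\cT\|\sqrt{\tau(t)/n}
\]
with probability at least $1-2e^{-t}$. Conditionally on $W$, apply Bernstein's inequality to $W'$ with $M=\cT(W-I)$; it fails with probability at most $2e^{-t}$.

The event in (\ref{w4}) forces $\lambda_{\min}(W)<(1+\varepsilon/2)^{-1}$, which has probability $e^{-\Omega(n)}$. This settles all $u$ below any fixed constant. For larger $u$, either $\lambda_{\min}(W)\le u^{-1/2}$, or at least $\sqrt u$ eigenvalues are below $(1+\varepsilon/2)^{-1}$.

For the first case, let $v$ be an independent uniform unit vector. Then $n/(v^TW^{-1}v)\sim\chi^2_{n-d+1}$. With probability $e^{-O(d)}$, the inner product of $v$ with the bottom eigenvector is at least $1/2$. Hence, for small $x$,
\[
P\{\lambda_{\min}(W)\le x\}\le e^{O(d)}P(\chi^2_{n-d+1}\le4nx)\le\{O(x)\}^{n/4}.
\]
In the second case, Mirsky's inequality puts $Z$ at Frobenius distance $\gtrsim u^{1/4}\sqrt n$ from the set of matrices whose singular values are all at least $\sqrt n-\sqrt d-2$. That set has probability at least $1/2$, so Gaussian isoperimetry gives the bound $e^{-\Omega(n\sqrt u)}$. Decreasing $c$ proves (\ref{w4}).
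\end{proof}

\begin{lem}\label{numeric}
Let $1\le j\le m$ and $0\le H\le jL+m\log(ej)$. Then
\begin{equation}\label{n1}
H\lesssim n\log(2+j\delta)/\kappa .
\end{equation}
If also $k\ge j$ and $H\le2Lk^{3/2}$, then
\begin{equation}\label{n2}
(2+j\delta)^{1/8}\psi(H)\lesssim n\delta k/\kappa .
\end{equation}
\end{lem}
\begin{proof}
Put $z=\log(2+j\delta)$. Since $\log(2+x\delta)/x$ decreases in $x$, we have $jL\le zmL/\log(2+m\delta)\le nz/\kappa$. Also $m\log(ej)\le m\{\log(e/\delta)+z\}\lesssim mz/\delta\le nz/\kappa$. This proves (\ref{n1}), and hence $\tau(H)\lesssim Hz$.

Since $z^{1/2}(2+j\delta)^{1/8}\lesssim k^{1/4}$, we get $(2+j\delta)^{1/8}m\sqrt{\tau(H)}\lesssim km\sqrt L\le n\delta k/\kappa$. It remains to bound $(2+j\delta)^{1/8}\tau(H)$. If $j\delta\le1$, it is $\lesssim H\le j(L+m)\le n\delta j/\kappa$. If $j\delta>1$, it is $\lesssim(n/\kappa)z^2(2+j\delta)^{1/8}\lesssim n\delta j/\kappa$.
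\end{proof}

\paragraph{Whitening.}
Let $W_i=\Sigma^{-1/2}S^{(i)}\Sigma^{-1/2}$ and $E_i=W_i-I$. For a set $A$, let $V_A=\Sigma^{1/2}\mathbb R^A$, with orthogonal projection $\Pi_A$, and let $W_{0,A}$ be the compression of $W_0$ to $V_A$. Let $Q_A$ equal $W_{0,A}^{-1}$ on $V_A$ and zero on $V_A^\perp$. Equivalently, $Q_A=\Sigma^{1/2}(S^{(0)}_{AA})^{-1}\Sigma^{1/2}$, with the inverse padded by zeros. Thus
\[
\hat q(A,B)=\tr(Q_AW_1Q_BW_2).
\]
The block inversion formula gives $Q_A\preceq Q_B$ for $A\subseteq B$, and $\operatorname{rank}(Q_A-Q_B)\le|A\triangle B|$ for all $A,B$. If $A$ lies in a component $C$, then $V_A\subseteq\mathbb R^C$ and $\tr(\Pi_A\Pi_{C\setminus A})=\sum_i\rho_i^2$.

\paragraph{Four events.}
We claim that each of the following statements fails, while the preceding ones hold, with probability at most $e^{-5L}$. All four then hold with probability at least $1-e^{-3L}$. Let $\eta=1/2000$.
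\begin{enumerate}[({E}1)]
\item $\|W_{0,C}-I\|\le\eta$ for every component $C$.
\item For all nonempty $D$ with $|D|\le m$, the number $U_0(D)=\tr(W_{0,D}^{-1}-(1+\varepsilon/2)I)_+$ satisfies $n\log\{1+U_0(D)\}\lesssim H(D)$.
\item For every component $C$, every $A\subseteq C$ and $i=1,2$,
\[
|\tr(Q_AQ_{C\setminus A}E_i)|\lesssim\|Q_AQ_{C\setminus A}\|_F\sqrt{\delta/\kappa}.
\]
\item For all $\emptyset\ne B\subseteq D$ with $|D|\le m$,
\[
n\Bigl|\sum_{\text{pieces $A$ of }B}\tr(Q_AE_1Q_{D\setminus A}E_2)\Bigr|\lesssim\max(1,\|Q_D\|)\,\psi\bigl(H(B)+H(D)\bigr).
\]
\end{enumerate}
Statements (E1) and (E3) follow from (\ref{w1}) and (\ref{w2}) with $t$ a large multiple of $m+L$, by a union bound over at most $p2^m$ sets.

For (E2), fix an integer $H\ge L$, and write the first bound of Lemma~\ref{entropy} as $\log|\cB_H|\le c_0(H+m)$. Apply (\ref{w4}) with $cn\log(1+u/2)=(c_0+7)H$. The probability that $U_0(D)>u$ for some $D\in\cB_H$ is at most $e^{c_0m}2^{-cn}e^{-7H}\le e^{-7H}$. Sum over $H$, and use $H=\lceil H(D)\rceil$ for each $D$.

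We prove (E4) by chaining, conditionally on a $W_0$ that satisfies (E1) and (E2). Fix integers $H\ge L$ and $1\le i\le H+1$. Let $\mathcal P$ consist of the pairs $B\subseteq D$ in $\cB_H$ with $\|Q_D\|\le2^i$. By (E2), every $D\in\cB_H$ has $\|Q_D\|\le2\{1+U_0(D)\}\le2^{H+1}$, so these values of $i$ suffice. For $(B,D)\in\mathcal P$, define
\[
\cT_{B,D}(M)=2^{-i}\sum_{C\in\pi^*}Q_{B\cap C}\,M\,Q_{D\setminus(B\cap C)} .
\]
The summand for $C$ reads and writes only the rows indexed by $C$. So the sum is an orthogonal direct sum, and $\|\cT_{B,D}\|\le2$ and $\|\cT_{B,D}\|_F\le2m$. For two pairs at distance $\ell=|B\triangle B'|+|D\triangle D'|$, the difference of the maps has rank at most
\[
\sum_C\bigl\{|(B\triangle B')\cap C|\,m+|B'\cap C|\,\ell\bigr\}\le2m\ell .
\]
Its Hilbert--Schmidt norm is therefore at most $4\sqrt{2m\ell}$. It involves only the space $V_{D\cup D'}$, of dimension at most $2m\le n$, so (\ref{w3}) applies to it.

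Let $\theta_b=\exp(1-2^b)$ for $b\ge0$, and let $b^*$ be the least $b\ge0$ with $2^bH\ge m$. By Lemma~\ref{entropy}, $\mathcal P$ has $\theta_bm$-nets $N_b\subseteq\mathcal P$ with $\log|N_b|\lesssim2^bH$, and we may take $N_{b^*}=\mathcal P$. Join each pair to its nearest points in $N_0,\dots,N_{b^*}$. The link from level $b-1$ to level $b$ has length at most $2\theta_{b-1}m$. Apply (\ref{w3}) to all points of $N_0$ and to all these links, with $t_b$ a large multiple of $2^bH$ at level $b$. Outside an event of probability $e^{-10H}$, every pair in $\mathcal P$ satisfies
\[
n|\langle E_2,\cT_{B,D}E_1\rangle|\lesssim\sum_{b=0}^{b^*}\Bigl\{m\sqrt{\theta_{b-1}\tau(t_b)}+\tau(t_b)\Bigr\}
\lesssim m\sqrt{\tau(H)}+\tau(H+m)\lesssim\psi(H),
\]
where $\theta_{-1}=1$. Here we used $2\tau(t)\le\tau(2t)\le4\tau(t)$ and $\tau(m)\le2m$. Summing the failure probabilities over $i$ and $H$ proves (E4).

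From now on we assume (E1)--(E4), and the argument is deterministic.

\paragraph{The evidence for a false merger is small.}
Let $|D|\le m$ and $\cA=\pi^*|_D$, and write $U=U(\cA)$. The spaces $V_A$, $A\in\cA$, are orthogonal. So $\hat R$ has the same eigenvalues as $W_{0,D}$ whitened by its diagonal blocks, and by (E1) those blocks are within $\eta$ of the identity. Since $(1+\varepsilon)/(1+\eta)\ge1+\varepsilon/2$, it follows that
\[
U\le(1+\eta)U_0(D),\qquad\|Q_D\|\le\frac{1+\varepsilon+U}{1-\eta}\le2(1+U).
\]
For $A\in\cA$ we have $Q_AQ_{D\setminus A}=0$, and so $\hat q(A,D\setminus A)=\tr(Q_AE_1Q_{D\setminus A}E_2)$. If $T(\cA)>0$, apply (E4) to the union $B$ of the pieces for which this is positive. Since $H(B)\le H(D)$, we get $nT(\cA)\lesssim(1+U)\psi(H(D))$. By (E2) and (\ref{scale}), there is an absolute constant $c_1$ such that
\begin{equation}\label{false}
\Phi(\pi^*|_D)\le c_1\sum_{A\in\pi^*|_D}\{L+h(A)\}.
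\end{equation}

\paragraph{The evidence against a false split is large.}
Let $\cA$ be any partition of a component $C$ into at least two parts, and write $U=U(\cA)$. We claim that
\begin{equation}\label{true}
\Phi(\cA)\ge3c_1\sum_{A\in\cA}\{L+h(A)\}.
\end{equation}
Let $H_s$ and $H_w$ be the contributions to this sum of the strong and the weak parts, and let $j_s$ and $j_w$ be their numbers. By concavity, any $j\ge1$ parts have $\sum g(A)\le m\log(ej)$. So (\ref{n1}) applies to each nonzero contribution.

If $A$ is strong, then by (E1) the diagonal block of $\hat R^{-1}$ indexed by $A$ has an eigenvalue of at least
\[
\frac{1-\eta}{1+\eta}\cdot\frac1{1-\rho(A)^2}\ge1+2\varepsilon .
\]
The corresponding unit vectors for different $A$ are orthogonal, so $U\ge\varepsilon j_s$. By (\ref{n1}),
\[
\Phi(\cA)\ge n\log(1+\varepsilon j_s)\gtrsim\kappa H_s .
\]

Now let $A$ be weak, and put $A'=C\setminus A$. By (E1), $\Pi_A/2\preceq Q_A\preceq2\Pi_A$, and likewise for $A'$. Hence $\tr(Q_AQ_{A'})\ge f(A)/5$ and $\|Q_AQ_{A'}\|_F\le4\sqrt{f(A)}$. Expand
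\[
\hat q(A,A')=\tr(Q_AQ_{A'})+\tr\{Q_AQ_{A'}(E_1+E_2)\}+\tr(Q_AE_1Q_{A'}E_2).
\]
By (E3) and $f(A)\ge2\delta$, the middle term is $O(f(A)/\sqrt\kappa)$. By (E4) with $B=A$ and $D=C$, the last term is $O(\psi(L+h(A))/n)$. This is $O(f(A)/\kappa)$, by (\ref{n2}) with $j=1$ and $k=f(A)/\delta$. Thus $\hat q(A,A')\ge f(A)/10$.

Suppose that $j_w\ge1$, and let $k$ be the sum of $f(A)/\delta$ over the weak parts. Then $k\ge j_w$, $H_w\le2Lk^{3/2}$ and $T(\cA)\ge k\delta/10$. If $1+U\ge(2+j_w\delta)^{1/8}$, then by (\ref{n1}) the first term of (\ref{evidence}) is $\gtrsim\kappa H_w$. Otherwise (\ref{n2}) gives $nT(\cA)/(1+U)\gtrsim\kappa\psi(H_w)$, and by (\ref{scale}) the second term is $\gtrsim\sqrt\kappa H_w$. Altogether $\Phi(\cA)\gtrsim\sqrt\kappa\,(H_s+H_w)$, which gives (\ref{true}) for large $\kappa$.

\paragraph{Conclusion.}
Set $a_1=3c_1$, and let $\pi\ne\pi^*$ have blocks of size at most $m$. Let $h_\pi$ be the sum of $h(C\cap D)$ over all nonempty intersections with $C\in\pi^*$ and $D\in\pi$. A partition with one part has $s=0$, and an unsplit component has $h=0$. So (\ref{true}) and (\ref{false}) give
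\[
\sum_{C\in\pi^*}s(\pi|_C)\ \ge\ c_1h_\pi\ \ge\ \sum_{D\in\pi}s(\pi^*|_D).
\]
The first inequality is strict if $\pi$ splits a component. The second is strict if a block of $\pi$ meets $j\ge2$ components, because then $j<3(j-1)$. One of these must occur, so $\pi^*$ beats $\pi$. \qed

\subsection*{Proof of Theorem \ref{main}(b)}
Let $L=\log(ep/m)$. We use the following consequence of the logarithmic Sobolev inequality (Meckes 2019, Chapter 5). If $O$ is Haar distributed on $SO(d)$, $d\ge3$, and $F$ is $\beta$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{haar}
\log\mathrm E\exp\{F(O)-\mathrm EF(O)\}\lesssim\beta^2/d .
\end{equation}

\paragraph{The terms $L/\delta$ and $m\sqrt L/\delta$.}
Let $1\le d\le m/2$, $N=\lfloor p/(2d)\rfloor$ and $x=2\delta/d\le1/2$. Let $\Omega$ be the $d\times d$ matrix with entries $(3/4)^{|u-v|}$. The null model has $N$ pairs of groups, each group with covariance $\Omega$. All groups and all remaining variables are independent. Under the alternative, one uniformly chosen pair has cross-covariance $\sqrt x\,\Omega^{1/2}O\Omega^{1/2}$, with $O$ Haar distributed on $SO(d)$.

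All these models lie in $\cG(p,m,\delta)$. Indeed, the cut between the linked groups has information $-\frac d2\log(1-x)\ge\delta$. Any other cut separates two variables with correlation $3/4$, and so has information above $1/4$.

Under the null, likelihood ratios for different pairs are independent. For the same pair, a Gaussian integral shows that the product of the likelihood ratios for $O$ and $O'$, based on $n$ observations, has mean $\det(I-xO^TO')^{-n}$. The $\chi^2$ divergence of the mixture from the null is therefore
\[
\chi^2=\{\mathrm E\det(I-xO)^{-n}-1\}/N .
\]
If $\chi^2\le1$, the total variation distance is at most $1/2$, and no estimator succeeds with probability $0.9$ under every model.

For $d=1$ the expectation is at most $e^{4n\delta}$. Hence $n^*\gtrsim\log(1+N)/\delta\gtrsim L/\delta$. This also covers the term $m\sqrt L/\delta$ when $m<6$.

For $m\ge6$, take $d=\lfloor m/2\rfloor$ and
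\[
F(O)=-n\log\det(I-xO)=n\sum_{i\ge1}x^i\tr(O^i)/i .
\]
This function is $2nx\sqrt d$-Lipschitz. Since $\mathrm E\tr O=0$, we have $\mathrm EF\le ndx^2\le nx$. By (\ref{haar}), $\log\mathrm Ee^F\lesssim nx+n^2x^2$. As $\log(1+N)\gtrsim L$, it follows that $\chi^2\le1$ when $nx$ is at most a small multiple of $\sqrt L$. Hence $n^*\gtrsim m\sqrt L/\delta$.

\paragraph{The term $mL/\log(2+m\delta)$.}
If $m\delta\le1$ or $L\le10$, this term is dominated by the previous ones. Otherwise let $b=12\delta$, and for each set $C$ of size $m$ take $\Theta=I+b\mathbf 1_C\mathbf 1_C^T$. A cut of $C$ into sizes $a$ and $m-a$ has information
\[
\frac12\log\Bigl\{1+\frac{b^2a(m-a)}{1+bm}\Bigr\}\ge\frac12\log(1+3\delta)\ge\delta .
\]
These $\binom pm\ge e^{m(L-1)}$ models therefore lie in $\cG(p,m,\delta)$, and their partitions are distinct. Each has Kullback--Leibler divergence at most $\frac12\log(1+bm)$ from $N(0,I)$. Fano's inequality gives
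\[
0.9\,m(L-1)\le\tfrac12n^*\log(1+12m\delta)+\log2 ,
\]
which completes the proof. \qed

\subsection*{Proof of Theorem \ref{poly}}
We keep the whitened notation. Constants are chosen so that the three exceptional events below have total probability at most $p^{-4}$.

\paragraph{Step 1 makes each component well conditioned.}
By (\ref{w1}) and a union bound, for $i=0,1,2$ and all $|D|\le2m$, the compression of $E_i$ to $V_D$ has norm at most $\eta_D=c_2\sqrt{|D|\log(p)/n}\le1/10$. The sample and population values of the largest canonical correlation between $A$ and $B$ then differ by at most $3\eta_{A\cup B}$.

Take $a_2=3c_2$. Step 1 never merges across components. Let $R$ be $\Sigma_{CC}$ whitened by the diagonal blocks of the groups in $C$. The stopping rule gives $\|R_{GG'}\|\lesssim\sqrt{|G||G'|\log(p)/n}$ for $G\ne G'$. Hence $\|R-I\|\lesssim m\sqrt{\log(p)/n}$, so $\|R-I\|\le1/2$ for large $\kappa$.

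\paragraph{Step 2 does not stop early.}
For a union $A$ of groups in $C$, let $\tilde Q_A=\sum_{G\subseteq A}Q_G$. The sum of $\Pi_G$ over the groups of $C$ has the same nonzero eigenvalues as $R$, so $\|\tilde Q_A\|\le3$. With $A'=C\setminus A$, the function $w(A)=\tr(\tilde Q_A\tilde Q_{A'})$ is the cut function of a graph on the groups with nonnegative weights. For $\emptyset\ne A\ne C$,
\[
2\delta\le f(A)=\tr\{(R^{-1})_{AA}R_{AA'}R_{A'A'}^{-1}R_{A'A}\}\le4\|R_{AA'}\|_F^2\le16w(A).
\]
By the bound of Karger and Stein, at most $\min(m^{2k},2^m)$ cuts have $w(A)\le k\delta/8$.

Condition on $W_0$. For each cut, let $k=\lceil8w(A)/\delta\rceil$, and let $t\le n$ be a large multiple of $\min(k,m)\log p$. Since $\|\tilde Q_A\tilde Q_{A'}\|_F^2\le9w(A)$, inequalities (\ref{w2}) and (\ref{w3}) give, for all cuts of all components at once,
\[
|\hat w(A,A')-w(A)|\lesssim\sqrt{w(A)t/n}+mt/n\lesssim w(A)/\sqrt\kappa .
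\]
So $\hat w(A,A')\ge\delta/16$. If $C$ is divided into $j\ge2$ clusters, then summing over ordered pairs of distinct clusters gives $\sum\hat w(A,B)\ge j\delta/16$ and $\sum\sqrt{|A||B|}\le jm$. Some pair has ratio at least $\delta/(16m)$. This exceeds $a_3\log(p)/n$ once $\kappa>16a_3$.

\paragraph{Step 2 makes no false merger.}
Consider an oracle run of Step 2 that may merge only within components. It creates at most $2p$ clusters, and it is determined by $W_0$, $W_1$ and the blocks $(W_2)_{CC}$. Condition on these matrices. For $C\ne C'$, rotation invariance shows that $(W_2)_{CC'}$ is distributed as $(W_2)_{CC}^{1/2}O_0(W_2)_{C'C'}^{1/2}$, where $O_0$ is a corner of a Haar matrix in $SO(n)$.

For oracle clusters $A\subseteq C$ and $B\subseteq C'$, the statistic $\hat w(A,B)=\langle W_2,\tilde Q_AE_1\tilde Q_B\rangle$ is then a centered linear function of $O_0$. Its Lipschitz constant is
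\[
\lesssim\|\tilde Q_AE_1\tilde Q_B\|_F\lesssim\sqrt{\min(|A|,|B|)}\,\eta_{A\cup B}\lesssim\sqrt{|A||B|\log(p)/n}.
\]
By (\ref{haar}) and a union bound, all such pairs satisfy $\hat w(A,B)\le a_3\sqrt{|A||B|}\log(p)/n$, for a suitable absolute $a_3$. The actual run therefore coincides with the oracle run, which ends at $\pi^*$. \qed

\subsection*{Proof of Proposition \ref{standard}}
Suppose that a component is the disjoint union of $G$ and $G'$, and that at least two other variables are isolated. If the linkage succeeds, its first merger between $G$ and $G'$ occurs while the isolated variables are singletons. So the largest absolute sample correlation between $G$ and $G'$ must be at least the largest one among the isolated variables.

(a) Let $X_1,Y,Y',X_4,\dots,X_p$ be independent standard normals, and let $X_2=X_1+\zeta Y$ and $X_3=Y+Y'$. For small $\zeta>0$, every cut of $\{1,2,3\}$ has information at least $\frac12\log2>\delta$. Take $G=\{1,2\}$ and $G'=\{3\}$. As $\zeta\to0$, both sample correlations between $G$ and $G'$ tend to that of $(X_1,X_3)$. This is independent of the sample correlation of $(X_4,X_5)$ and has the same continuous law. The success probability thus has upper limit at most $1/2$.

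(b) Let $G$ and $G'$ have size $d=\lfloor m/2\rfloor$ and covariance $\Omega$ as above, whose eigenvalues lie in $[1/7,7]$. Let every covariance between them equal $b=\sqrt{2\delta}/(\mathbf 1^T\Omega^{-1}\mathbf 1)\lesssim\sqrt\delta/m$, and let all other variables be isolated standard normals. The only nonzero canonical correlation between $G$ and $G'$ is $\sqrt{2\delta}$. So the model lies in $\cG(p,m,\delta)$ and has the stated spectrum.

For $u\in G$ and $v\in G'$, write $X_v=bX_u+\sqrt{1-b^2}Z_{uv}$. The sample correlation of the independent pair $(X_u,Z_{uv})$ exceeds $x$ in absolute value with probability at most $2e^{-nx^2/2}$. Since $\log p\ll n$, all sample variances are $1+o_P(1)$ uniformly. Also $b\ll\sqrt{\log(p)/n}$. Hence the largest absolute sample correlation between $G$ and $G'$ is at most $\{2\sqrt\gamma+o_P(1)\}\sqrt{\log(p)/n}$. Among $p-o(p)$ independent normal variables with $\log p\ll n$, the largest is $\{2+o_P(1)\}\sqrt{\log(p)/n}$ (Cai and Jiang 2012). The necessary condition fails with probability tending to one. \qed

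\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\item B\"uhlmann, P., R\"utimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. arXiv:1209.5908.
\item Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. arXiv:1508.01939.
\item Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. \emph{J. Multivariate Anal.} 107.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.
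\item Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. arXiv:1511.04033.
\item Fiedler, M. (1961). \"Uber eine Ungleichung f\"ur positiv definite Matrizen. \emph{Math. Nachr.} 23.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.
\item Jones, B. D. M. and Montanaro, A. (2024). Testing multipartite productness is easier than testing bipartite productness. arXiv:2406.16827.
\item Karger, D. R. and Stein, C. (1996). A new approach to the minimum cut problem. \emph{J. ACM} 43.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{Proc. COLT}.
\item Kleinberg, J. (2000). Detecting a network failure. \emph{Proc. FOCS}.
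\item Marrelec, G. and Giron, A. (2023). Inferring the finest pattern of mutual independence from data. arXiv:2306.12984.
\item Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. arXiv:1108.3829.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886.
\item Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. arXiv:1608.03045.
\item Tan, K. M., Witten, D. and Shojaie, A. (2013). The cluster graphical lasso for improved estimation of Gaussian graphical models. arXiv:1307.5339.
\item Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{J. Comput. Graph. Statist.} 20.
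\end{list}
\end{small}
\end{document}
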